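# Parallel Decomposition on Scenario Trees Can Need Nearly √n Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines how the parallel time of decomposition methods for multi-stage convex stochastic programs grows, in the worst case, with the number $n$ of scenarios. Each node of the scenario tree has a processor, which knows the cost function of that node and may compute without limit. In one round, every processor broadcasts up to $n^{\log n}$ bits. We prove that, for each $\alpha>0$ and large $n$, every randomized method of this kind needs $n^{1/2-\alpha}$ rounds to find the optimal value, or a first-stage decision, to accuracy $1/n$. The problems used have a binary tree, equally likely scenarios, differentiable convex costs with gradients bounded by one, and only $(\log n)^{O(1/\alpha)}$ variables per node. The bound also holds for algorithms that make polynomially many exact gradient evaluations or exact proximal steps per round. Path following gives a matching upper bound, up to a factor $n^{o(1)}$, when the node dimension and the number of required digits are $n^{o(1)}$. Thus the square root in the iteration bound of interior point methods is intrinsic, even on trees with very small nodes.

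**Key words:** Stochastic Optimization, Convex Programming, Decomposition, Parallel Computing, Lower Bounds.

## 1. Introduction

We study the parallel complexity of the following multi-stage stochastic program. Let $V$ be the node set of a scenario tree, let $\pi_v$ be the probability of node $v$, and let $v^-$ be its parent. Each node has a decision vector $x_v$ in the Euclidean unit ball $X\subset R^d$. For the root we put $x_{v^-}=0$. The problem is

$$\min\ \Phi(x)=\sum_{v\in V}\pi_v f_v(x_{v^-},x_v) \tag{1.1}$$

$$x_v\in X,\quad v\in V. \tag{1.2}$$

Each $f_v$ is convex and differentiable on $R^{2d}$, with

$$\|\nabla f_v\|\le 1,\qquad |f_v(0,0)|\le 1. \tag{1.3}$$

We write $n$ for the number of scenarios (leaves) and $m=|V|$. Logarithms are to base two.

Kallio and Rosa [8] applied a saddle point method with dynamic scaling to nonlinear stochastic programs. In their tests the total work grew about linearly with $n$, and the iteration count hardly grew at all. This suggests two questions: can the work always be made nearly linear in $n$, and can the parallel time be made nearly independent of $n$? Both are of most interest when the effort may depend only logarithmically on the accuracy.

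Much is known about the first question. Dong, Lee and Ye [7] solve linear programs of small treewidth in nearly linear time. Dong et al. [6] minimize a sum of low-dimensional convex functions with a nearly linear number of subgradient evaluations, made in sequence. For the second question, the benchmark is the $O(\sqrt{md}\log(md/\epsilon))$ iteration bound of path following [12]. The linear algebra of one iteration parallelizes well on a tree; see e.g. [17]. What remains at issue is the number of iterations.

The lower bounds known to us do not settle this issue. Nemirovski [10] and Bubeck et al. [3] show that parallel minimization of a convex function of $D$ variables can require about $D^{1/3}$ and $D^{1/2}$ rounds, respectively; see also [5]. Their hard functions involve all variables at once. Placed at a node of (1.1), they give a bound polynomial in $d$ only. The communication bounds of [1] and [9] concern restricted classes of methods, and their local dimension grows with the number of rounds. Examples such as [4] concern methods that follow a central path.

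We show that the exponent $1/2$ is optimal among all decomposition methods with messages of at most $n^{\log n}$ bits. For every $\alpha>0$, accuracy $1/n$ on a binary tree can require $n^{1/2-\alpha}$ rounds, although $d$ is only a power of $\log n$. Nothing is assumed about the local computations or the content of the messages.

The proof is a reduction from pointer chasing [13, 14]. Reductions from communication problems have been used for distributed linear programming in [2]. We also use two familiar devices: recursive subdivision of a computation into time windows, as in Savitch [16], and comparison of strings by means of a random code. The new element is a convex composition of windows that does not amplify errors from step to step. It multiplies the length of the computation by $T$ and the size of the tree by only about $T^2$.

Section 2 defines the methods considered and gives the pointer chasing bound. Section 3 constructs the hard problems. Section 4 proves the lower bound and, for comparison, the classical upper bound in the same model.

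## 2. The model

We say that a problem is *solved to accuracy $\epsilon$* if the output is either a number within $\epsilon$ of the optimal value, or the root component of some feasible $x$ with $\Phi(x)\le\min\Phi+\epsilon$. The lower bounds hold for each of these tasks. The upper bound accomplishes both.

**Decomposition Method with bandwidth $b$**

*Initialization.* The tree, the probabilities, $d$, $\epsilon$ and a random string are common data. Processor $v$ alone is given $f_v$.

*Round.* All processors simultaneously broadcast $b$ bits each. The message of processor $v$ is an arbitrary function of $f_v$, the common data and the messages of earlier rounds.

*Output.* After a prescribed number of rounds, the answer is computed from the common data and the messages. □

Any master problem or linear system built from the messages may be solved free of charge between rounds.

We shall reduce the following problem to (1.1)-(1.3). Let $\Sigma=\{0,1\}^k$ be a set of *keys*, and let $\chi(\sigma)$ be the first bit of the key $\sigma$. Let $F_1,\dots,F_N$ be independent, uniformly random maps from $\Sigma$ to $\Sigma$. Fix a publicly known $s_0\in\Sigma$ and define

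$$s_t=F_t(s_{t-1}),\quad t=1,\dots,N. \tag{2.1}$$

Player $t$ knows $F_t$. The players broadcast in simultaneous rounds, and $\chi(s_N)$ is to be determined from their messages. The next result is a variant of the bound of Nisan and Wigderson [13].

**Lemma 1.** *A protocol with fewer than $N$ rounds and $\Lambda$ bits in total finds $\chi(s_N)$ with probability at most $1/2+N(\Lambda/2^k)^{1/2}$.*

**Proof:** Fix the random string, and add empty rounds so that there are $N-1$ of them. Let $\Pi_r$ be the record of the first $r$ rounds. A given value of $\Pi_r$ imposes a separate condition on each $F_t$. Hence the maps remain independent given $\Pi_r$. Moreover, the conditional law of $F_t$ depends only on $\Pi_{r-1}$ and the message of player $t$ in round $r$.

Let $\delta_r$ be the expected total variation distance between the uniform law and the law of $s_{r+1}$ given $(\Pi_r,s_r)$. Then $\delta_0=0$.

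For $r\ge1$, let $W$ consist of $\Pi_{r-1}$ and the message of player $r+1$ in round $r$. Let $\Delta(W,\sigma)\in[0,1]$ be the distance from uniform of the law of $F_{r+1}(\sigma)$ given $W$. This is also its law given $\Pi_r$. Since $s_r$ is a function of $F_1,\dots,F_r$, we have $\delta_r=E\,\Delta(W,s_r)$.

Given $\Pi_{r-1}$, the pair $(s_{r-1},s_r)$ is independent of the message of player $r+1$. So $s_r$ has the same law given $(W,s_{r-1})$ as given $(\Pi_{r-1},s_{r-1})$. Replacing this law by the uniform one, and then using the inequalities of Pinsker and Jensen, we get

$$\delta_r\le\delta_{r-1}+2^{-k}\sum_\sigma E\,\Delta(W,\sigma)\le\delta_{r-1}+\Big(2^{-k}\sum_\sigma I(F_{r+1}(\sigma);W)\Big)^{1/2},$$

where $I$ denotes mutual information in bits. The values $F_{r+1}(\sigma)$ are independent, so the last sum is at most $I(F_{r+1};W)\le\Lambda$. Thus $\delta_{N-1}\le N(\Lambda/2^k)^{1/2}$. The output is a function of $\Pi_{N-1}$, so it is correct with probability at most $1/2+\delta_{N-1}$. □

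## 3. The construction

A convex program that represents (2.1) must admit mixtures of keys. A small weight on wrong keys loosens the constraint of the next step, which then permits more weight on wrong keys. In a plain chain such an error grows exponentially. We prevent this by providing many copies of each part of the computation, and letting a key select the copies to be used. A wrong key then seldom meets the right one.

Fix integers $T\ge2$, $H\ge1$ and $k\ge1$, and put

$$N=T^H,\quad A=16T,\quad \ell=128k,\quad B=T\ell A=2^{11}kT^2,\quad \theta=\frac1{8T}. \tag{3.1}$$

Throughout this section, $i\in\{1,\dots,T\}$, $c\in\{1,\dots,\ell\}$ and $a\in\{1,\dots,A\}$.

### Encoding a Step

**Lemma 2.** *There are maps $a_{ic}:\Sigma\to\{1,\dots,A\}$ such that, for any two distinct keys $\sigma$ and $\tau$, the equality $a_{ic}(\sigma)=a_{ic}(\tau)$ holds for at most $\theta T\ell$ pairs $(i,c)$.*

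**Proof:** Choose all values independently and uniformly. For two distinct keys, the number of agreements is binomial with mean $T\ell/A=8k$. By Chernoff's inequality, it exceeds $16k=\theta T\ell$ with probability at most $e^{-8k/3}<4^{-k}$. There are fewer than $4^k$ pairs of keys. □

Fix such maps. Let $\varphi(\sigma)\in R^B$ have component $(i,c,a)$ equal to $(T\ell)^{-1/2}$ if $a=a_{ic}(\sigma)$, and zero otherwise. These are unit vectors, and

$$0\le\langle\varphi(\sigma),\varphi(\tau)\rangle\le\theta\quad\text{for }\sigma\ne\tau. \tag{3.2}$$

Let $D=1+B+B^2$. We represent a passage from key $\sigma$ to key $\sigma'$ by a vector $z(\sigma,\sigma')\in R^D$. We test it against the passage from $\tau$ to $\tau'$ by a vector $\lambda(\tau,\tau')\in R^D$. These are defined by

$$z(\sigma,\sigma')=\big(1,\ \varphi(\sigma),\ \varphi(\sigma)\otimes\varphi(\sigma')\big),$$

$$\lambda(\tau,\tau')=\big(-2\theta,\ (1+2\theta)\varphi(\tau),\ -\varphi(\tau)\otimes\varphi(\tau')\big).$$

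We have $\|z(\sigma,\sigma')\|=\sqrt3$ and $\|\lambda(\tau,\tau')\|\le2$. With $p=\langle\varphi(\sigma),\varphi(\tau)\rangle$ and $p'=\langle\varphi(\sigma'),\varphi(\tau')\rangle$, the inner product of the two vectors is $p(1-p')-2\theta(1-p)$. As $\theta\le1/16$, (3.2) yields

$$\langle\lambda(\tau,\tau'),z(\sigma,\sigma')\rangle\in
\begin{cases}
\{0\} & \text{if }\sigma=\tau,\ \sigma'=\tau',\\
[1-\theta,\ 1] & \text{if }\sigma=\tau,\ \sigma'\ne\tau',\\
[-2\theta,\ -\theta/2] & \text{if }\sigma\ne\tau.
\end{cases} \tag{3.3}$$

Thus leaving the right key violates the test by about one, while a wrong input key gives slack of order $\theta$ only.

### Composition

Consider vectors $x\in R^{BD}$ consisting of $B$ blocks $x[i,c,a]\in R^D$. For a sequence of keys $\boldsymbol\sigma=(\sigma_0,\dots,\sigma_T)$, define $x(\boldsymbol\sigma)$ by

$$x(\boldsymbol\sigma)[i,c,a]=
\begin{cases}
z(\sigma_{i-1},\sigma_i) & \text{if }a=a_{ic}(\sigma_0),\\
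0 & \text{otherwise.}
\end{cases} \tag{3.4}$$

It is essential that the *first* key $\sigma_0$ selects the blocks for all $T$ steps. One code word is thereby spread over the whole sequence, and the number $\ell$ of selected blocks per step need not grow with $T$.

For a sequence $\boldsymbol\tau=(\tau_0,\dots,\tau_T)$, define the linear form

$$L_{\boldsymbol\tau}(x)=\frac2\ell\sum_{i,c}\big\langle\lambda(\tau_{i-1},\tau_i),\ x[i,c,a_{ic}(\tau_0)]\big\rangle. \tag{3.5}$$

It involves $T\ell$ distinct blocks, so its norm is at most $4(T/\ell)^{1/2}\le\sqrt T$. The next lemma shows that the tests of the single steps imply the test of the whole passage, with the same value of $\theta$. This allows the composition to be repeated any number of times.

**Lemma 3.** *For all sequences $\boldsymbol\sigma$ and $\boldsymbol\tau$,*

$$\langle\lambda(\tau_0,\tau_T),z(\sigma_0,\sigma_T)\rangle\le L_{\boldsymbol\tau}(x(\boldsymbol\sigma)). \tag{3.6}$$

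*If $\sigma_0=\tau_0$, the right side is zero for $\boldsymbol\sigma=\boldsymbol\tau$ and at least one otherwise.*

**Proof:** Put $e_i=\langle\lambda(\tau_{i-1},\tau_i),z(\sigma_{i-1},\sigma_i)\rangle$. The right side of (3.6) is $2/\ell$ times the sum of $e_i$ over the pairs $(i,c)$ with $a_{ic}(\sigma_0)=a_{ic}(\tau_0)$. By (3.3), $e_i\ge-2\theta$ for all $i$.

If $\boldsymbol\sigma=\boldsymbol\tau$, both sides vanish.

Suppose that $\sigma_0=\tau_0$ and $\boldsymbol\sigma\ne\boldsymbol\tau$. Then all pairs $(i,c)$ count. At the first index $i$ with $\sigma_i\ne\tau_i$ we have $e_i\ge1-\theta$. Hence the right side is

$$2\sum_i e_i\ge2\big(1-\theta-2\theta(T-1)\big)\ge2(1-2\theta T)=3/2.$$

The left side is at most one.

Finally, suppose that $\sigma_0\ne\tau_0$. By Lemma 2, at most $\theta T\ell$ pairs count. The right side is then at least $-4\theta^2T=-\theta/2$. By (3.3), the left side is at most $-\theta/2$. □

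We shall use two polytopes, neither of which depends on the maps $F_t$:

$$P=\operatorname{conv}\Big(\{0\}\cup\big\{(z(\sigma_0,\sigma_T),\,x(\boldsymbol\sigma))\ \big|\ \boldsymbol\sigma\in\Sigma^{T+1}\big\}\Big),$$

$$P_0=\operatorname{conv}\big\{(\chi(\sigma_T),\,x(\boldsymbol\sigma))\ \big|\ \boldsymbol\sigma\in\Sigma^{T+1},\ \sigma_0=s_0\big\}.$$

By Lemma 3, the linear function $\langle\lambda(\tau_0,\tau_T),z\rangle-L_{\boldsymbol\tau}(x)$ is nonpositive on $P$. Its gradient has norm at most $\sqrt{4+T}\le2T$. Consequently, for all $(z,x)$,

$$\langle\lambda(\tau_0,\tau_T),z\rangle\le L_{\boldsymbol\tau}(x)+2T\operatorname{dist}((z,x),P). \tag{3.7}$$

If $\tau_0=s_0$, the last part of Lemma 3 shows that both functions $\pm(y-\chi(\tau_T))-L_{\boldsymbol\tau}(x)$ are nonpositive on $P_0$. In that case, for all $(y,x)$,

$$|y-\chi(\tau_T)|\le L_{\boldsymbol\tau}(x)+2T\operatorname{dist}((y,x),P_0). \tag{3.8}$$

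### The Stochastic Program

We first define a program without regard to (1.2) and (1.3).

**Pointer Program for $F_1,\dots,F_N$**

*Tree.* Take the complete $B$-ary tree of depth $H$, with $\pi_v=B^{-j}$ at depth $j$. Label the children of each internal node by the triples $(i,c,a)$.

*Windows.* The root has the time window $[0,N]$. Divide the window of each internal node into $T$ equal parts. Child $(i,c,a)$ receives the $i$-th part. Each leaf then has a window of the form $[t-1,t]$.

*Variables.* Each internal node has a vector $x_v\in R^{BD}$. The root also has a scalar $y$. If $v$ has the label $(i,c,a)$, write $z_v=x_{v^-}[i,c,a]$.

*Penalties.* At the root, $g_v=\operatorname{dist}((y,x_v),P_0)$. At the other internal nodes, $g_v=\operatorname{dist}((z_v,x_v),P)$. At a leaf with window $[t-1,t]$,

$$g_v=\max\Big\{0,\ \tfrac12\max_{\sigma\in\Sigma}\langle\lambda(\sigma,F_t(\sigma)),z_v\rangle\Big\}. \tag{3.9}$$

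*Objective.* With $\Gamma=2T(32T^2)^H$, minimize

$$G=\sum_v\pi_vg_v+\frac y{2\Gamma}.\qquad\square$$

All penalties are nonnegative, convex and 1-Lipschitz. Each leaf penalty depends on a single map $F_t$, and the other penalties depend on none.

**Lemma 4.** *At every point,*

$$G\ge\frac{\chi(s_N)+|y-\chi(s_N)|}{2\Gamma}. \tag{3.10}$$

*The value $\chi(s_N)/(2\Gamma)$ is attained at a point where the decision vector of every node has norm at most $B$.*

**Proof:** For an internal node $v$, let $t_0<\dots<t_T$ be the division points of its window, and put $\mathbf s^v=(s_{t_0},\dots,s_{t_T})$. Call the root *active*. If an internal node $v$ is active, call its children $(i,c,a_{ic}(s_{t_0}))$ active as well.

Set $y=\chi(s_N)$. Set $x_v=x(\mathbf s^v)$ at the active internal nodes and $x_v=0$ at the others. The root penalty then vanishes. An active non-root node with window $[t,t']$ has $z_v=z(s_t,s_{t'})$, and an inactive node has $z_v=0$. So the penalties of all internal nodes vanish. The leaf penalties vanish by (2.1) and (3.3). Each decision vector has norm at most $(3T\ell+1)^{1/2}\le B$. This proves the second assertion.

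Now take an arbitrary point. Put $e_v=|y-\chi(s_N)|$ at the root. At any other active node, with window $[t,t']$, put $e_v=\langle\lambda(s_t,s_{t'}),z_v\rangle$. For an active internal node, (3.7) or (3.8) with $\boldsymbol\tau=\mathbf s^v$ gives

$$e_v\le2Tg_v+\frac2\ell\sum_{w\text{ active child of }v}e_w.$$

For an active leaf, (3.9) gives $e_v\le2g_v\le2Tg_v$. Substitute these inequalities into one another, starting from the root. An active node at depth $j$ receives the coefficient

$$2T(2/\ell)^j=2T(2B/\ell)^j\pi_v=2T(32T^2)^j\pi_v\le\Gamma\pi_v.$$

As all penalties are nonnegative, $|y-\chi(s_N)|\le\Gamma\sum_v\pi_vg_v$. Together with $y\ge\chi(s_N)-|y-\chi(s_N)|$, this gives (3.10). □

### Binary Trees, Scaling and Smoothing

Let $d\ge2B^3$. Since $2B^3\ge1+BD$, we may add unused variables so that every node has $d$ of them.

If $B$ is a power of two, we may pass to a binary tree. Replace each $B$-fold branching by a complete binary tree of depth $\log B$. Give each inserted node $u$ the penalty $\|x_u-x_{u^-}\|$, and let each original node read $z_v$ from its new parent. This lowers $g_v$ by at most the sum of the inserted penalties between $v$ and its original parent. The probability of an inserted node is the sum of the probabilities of the nearest original nodes below it. Hence the new objective is at least the old one, evaluated at the original nodes. Equality holds when the inserted nodes copy their parents. So Lemma 4 remains valid. Further stages with zero cost may be appended.

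Next, include the term $y/(2\Gamma)$ in the root cost. All node costs are then 2-Lipschitz. Replace each node cost $g(w)$ by $g(Bw)/(2B)$. The new costs are 1-Lipschitz, they lie in $[0,1/2]$ at the origin, and the point of Lemma 4 now satisfies (1.2). Put

$$\gamma=\frac1{4B\Gamma}=\frac1{8TB(32T^2)^H}. \tag{3.11}$$

The optimal value of the scaled program is $\gamma\chi(s_N)$. At any point, the objective exceeds this value by at least $\gamma|y-\chi(s_N)|$, with $y$ measured in the original units.

Finally, replace each scaled cost $f$ by its Moreau envelope

$$f^\mu(w)=\min_{w'}\Big\{f(w')+\frac{\|w-w'\|^2}{2\mu}\Big\}. \tag{3.12}$$

This function is convex, differentiable and 1-Lipschitz, and $f-\mu/2\le f^\mu\le f$. Choose $\mu\in(0,1)$, depending only on $\gamma$ and the number of stages, so that the objective changes by at most $\gamma/10$. The result satisfies (1.1)-(1.3). We call it the *hard problem* for $F_1,\dots,F_N$.

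## 4. The number of rounds

### Lower Bounds

Lemmas 1 and 4 combine as follows.

**Theorem 1.** *Let $T\ge2$, $H\ge1$ and $k\ge1$ be integers, let $B=2^{11}kT^2$, and suppose that*

$$d\ge2B^3,\qquad \epsilon\le\frac1{24TB(32T^2)^H}.$$

*Take the complete $B$-ary tree of depth $H$ or, if $B$ is a power of two, a complete binary tree of depth at least $H\log B$. Let the scenarios be equally likely. Suppose that a decomposition method uses fewer than $T^H$ rounds and broadcasts $\Lambda$ bits in total. Then it solves the hard problem for random $F_1,\dots,F_N$ to accuracy $\epsilon$ with probability at most*

$$1/2+T^H(\Lambda/2^k)^{1/2}.$$

**Proof:** Let player $t$ simulate the processors whose costs depend on $F_t$. The costs of the remaining processors are known to all players, so their messages need not be sent.

We have $\epsilon\le\gamma/3$. An estimate of the optimal value to accuracy $\epsilon$ differs from $\gamma\chi(s_N)$ by at most $\gamma/3+\gamma/10<\gamma/2$. The root component of an $\epsilon$-optimal solution satisfies $|y-\chi(s_N)|\le1/3+1/10<1/2$. Either output therefore determines $\chi(s_N)$, and Lemma 1 applies. □

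The main result is obtained by choosing $T$ to be a large power of $k$.

**Theorem 2.** *For every $\alpha\in(0,1/2)$ there is a constant $C=O(1/\alpha)$ such that the following holds for all sufficiently large $n=2^h$. Let*

$$d\ge(\log n)^C,\qquad b\le n^{\log n},\qquad \epsilon\le1/n.$$

*Consider the problems (1.1)-(1.3) on the complete binary tree with $n$ equally likely scenarios. A decomposition method with bandwidth $b$ that solves each of them to accuracy $\epsilon$, with probability at least $2/3$, uses at least $n^{1/2-\alpha}$ rounds.*

**Proof:** Let $\kappa=\lceil1/(4\alpha)\rceil$, so that $\kappa/(2\kappa+1)>1/2-\alpha$. Let $k$ be the power of two in $[2h^2,4h^2)$, and put

$$T=k^\kappa,\qquad B=2^{11}k^{2\kappa+1},\qquad H=\lfloor h/\log B\rfloor.$$

Then $B$ is a power of two, $B^H\le n$, and $H\to\infty$ as $h\to\infty$. We verify the hypotheses of Theorem 1 for large $h$.

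For the dimension, $2B^3\le h^{12\kappa+7}$, so we may take $C=12\kappa+7$. For the accuracy, note that $32T^2=B/(64k)$. Hence

$$24TB(32T^2)^H\le n\,\frac{24\cdot2^{11}k^{3\kappa+1}}{(64k)^H}\le n$$

as soon as $H\ge3\kappa+1$.

We have $N=T^H\le\sqrt n$, and the tree has fewer than $2n$ nodes. A method with fewer than $N$ rounds thus has $\Lambda\le2nbN$, and

$$N^2\Lambda/2^k\le2n^{5/2}b/2^k\le2^{1+5h/2-h^2}.$$

By Theorem 1, its probability of success on the hard problem is below $2/3$ for large $h$. Hence at least $N$ rounds are needed.

Finally, $\log N\ge h\log T/\log B-\log T$. Here $\log T/\log B\to\kappa/(2\kappa+1)$ and $\log T=o(h)$. So $N\ge n^{1/2-\alpha}$ for large $n$. □

Optimization algorithms are often stated in exact real arithmetic, and the bound extends to them. A *gradient query* returns the value and gradient of a chosen $f_v$ at a chosen point. A *subproblem query* returns the minimizer and minimum of $f_v+q$ over $X\times X$, for a chosen finite, strictly convex function $q$.

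**Corollary 1.** *For $n$, $d$ and $\epsilon$ as in Theorem 2, the same lower bound holds for randomized algorithms that access the costs through at most $n^{(\log n)/2}$ exact gradient or subproblem queries per round, and are otherwise unrestricted.*

**Proof:** The proof of Theorem 2 uses hard problems only, so it suffices to simulate the algorithm on these. All processors run it with the common random string. Only queries to costs derived from (3.9) require a message.

Such a cost is $f^\mu$, where $f$ is a maximum of linear forms in $D$ of the variables. Each form is zero or is named by a pair $(\sigma,F_t(\sigma))$, so $2k+1$ bits describe it. Given $w$, let $w'$ attain the minimum in (3.12). The gradient $\nabla f^\mu(w)=(w-w')/\mu$ is a convex combination of the forms active at $w'$. By Carathéodory's theorem, a set $J$ of at most $D+1$ of these forms suffices. Let $f_J$ be their maximum. Then $w'$ also attains the minimum in (3.12) for $f_J$. Hence $f_J^\mu$ and $f^\mu$ have the same value and gradient at $w$.

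For a gradient query at $w$, the processor broadcasts $J$. For a subproblem query, it broadcasts the set $J$ belonging to the minimizer $w$. By the first-order optimality condition, $w$ is also the unique minimizer of $f_J^\mu+q$. In both cases all processors recover the exact answer. The bandwidth required is $n^{(\log n)/2}(D+1)(2k+1)$, which is at most $n^{\log n}$ for large $n$. □

Corollary 1 covers the saddle point method of [8] under any scaling rule based on function values and gradients, with perturbation trials counted among the rounds. It also covers proximal splitting over the nodes with any adaptive choice of metric.

### A Matching Upper Bound

The following result is the path-following method of Nesterov and Nemirovskii [12]. Its use with one universal barrier for each function is noted in [6]. We only verify that short messages suffice.

**Theorem 3.** *For any tree with $m$ nodes and any $\epsilon\in(0,1/2)$, a deterministic decomposition method finds an $\epsilon$-optimal solution of (1.1)-(1.3), and the optimal value within $\epsilon$, in $O(\sqrt{md}\log(md/\epsilon))$ rounds with bandwidth $O(d^2\log(md/\epsilon))$.*

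**Proof:** Let $K_v=\{(u,x,t)\mid u,x\in X,\ f_v(u,x)\le t\le5\}$. By [12], every convex body in $R^{2d+1}$ has a self-concordant barrier with parameter $O(d)$. Let $\psi_v$ be such a barrier for $K_v$. For $w=(x_v,t_v)_{v\in V}$, put

$$\Psi(w)=\sum_v\psi_v(x_{v^-},x_v,t_v),\qquad \langle p,w\rangle=\sum_v\pi_vt_v.$$

Then $\Psi$ is a barrier with parameter $\nu=O(md)$. By (1.3), $|f_v|<3$ on $X\times X$. So the domain of $\Psi$ has diameter at most $9\sqrt m$, and it contains the open unit ball about the point $w^0$ with all $x_v=0$ and $t_v=4$.

Let $\|\cdot\|_w$ be the norm given by $\nabla^2\Psi(w)$, let $\|\cdot\|_w^*$ be its dual, and put $\delta(q,w)=\|q+\nabla\Psi(w)\|_w^*$. For $w,w'$ in the domain and $r=\|w'-w\|_w$, we use the following standard facts [11, Chapter 4]:

1. The open unit ball of $\|\cdot\|_w$ about $w$ lies in the domain, and $\|\nabla\Psi(w)\|_w^*\le\sqrt\nu$.
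2. $\langle\nabla\Psi(w),w'-w\rangle\le\nu$, and $\langle\nabla\Psi(w')-\nabla\Psi(w),w'-w\rangle\ge r^2/(1+r)$.
3. If $\delta(q,w)\le1/5$, the Newton point $w^+$ for $\langle q,\cdot\rangle+\Psi$ has $\delta(q,w^+)\le1/16$.
4. If $r<1$, then $\delta(q,w')\le\delta(q,w)/(1-r)+r/(1-r)^2$.
5. If $\tau>0$ and $\delta(\tau p,w)\le1/10$, then $\langle p,w\rangle\le\min\Phi+2\nu/\tau$.

We first bound the Hessian. Fact 1 gives $\nabla^2\Psi\succeq I/(81m)$. If $\delta(q,w)\le1/5$, then Fact 2, applied with the midpoint of $w$ and $w'$, gives

$$r/2-1\le\nu+\tfrac92\sqrt m\,\|q\|+r/10.$$

Since $w'$ may range over a Euclidean unit ball, $\|\nabla^2\Psi(w)\|$ is bounded by a polynomial in $m$, $d$ and $\|q\|$. The same then holds for the Hessian and gradient of each term of $\Psi$.

In each round, the processors broadcast these gradients and Hessians at the current $w$, rounded to $O(\log(md/\epsilon))$ bits per entry. Suppose that $\delta(q,w)\le1/5$ and that $\|q\|$ is polynomially bounded in $md/\epsilon$. The Hessian bounds hold at both $w$ and $w^+$. Therefore the rounded data determine a point within $1/100$ of $w^+$ in the norm $\|\cdot\|_{w^+}$. By Facts 3 and 4, this point has $\delta\le1/10$.

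Start at $w^0$, with $q$ equal to the rounded value of $-\nabla\Psi(w^0)$. By Fact 2, $\|\nabla\Psi(w^0)\|\le\nu$. Change $q$ as follows, taking one rounded Newton step after each change:

- Multiply $q$ by $1-1/(20\sqrt\nu)$ until $\|q\|\le1/(180\sqrt m)$.
- Replace $q$ by $\tau p$, with $\tau=1/(180m)$.
- Multiply $\tau$ by $1+1/(20\sqrt\nu)$ until $\tau\ge2\nu/\epsilon$.

Each multiplication raises $\delta$ by at most $1/10$, because $\|q\|_w^*\le2\sqrt\nu$. So does the replacement, because $\|p\|\le\sqrt m$ and $\|\cdot\|_w^*\le9\sqrt m\,\|\cdot\|$. Thus $\delta\le1/10$ after every step. There are $O(\sqrt\nu\log(md/\epsilon))$ steps. At the end, Fact 5 gives $\min\Phi\le\Phi(x)\le\langle p,w\rangle\le\min\Phi+\epsilon$. □

Theorem 2, applied for every $\alpha$, and Theorem 3 determine the exponent.

**Corollary 2.** *Let $n\to\infty$ through powers of two. Suppose that $\epsilon\le1/n$, that $\log d/\log\log n\to\infty$, and that $d\log(1/\epsilon)=n^{o(1)}$. Let the bandwidth lie between that of Theorem 3 and $n^{\log n}$. On the complete binary tree with $n$ equally likely scenarios, the least number of rounds in which a decomposition method solves every problem (1.1)-(1.3) to accuracy $\epsilon$, with probability at least $2/3$, is $n^{1/2+o(1)}$.*

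## 5. Conclusions

At accuracy $1/n$, the worst-case parallel time of decomposition grows nearly as the square root of the number of scenarios, even with polylogarithmically many variables per node. Within the bandwidth considered, no scaling rule, master problem or exact solution of node subproblems improves on the exponent attained by path following.

A bounded number of stages does not remove the effect if larger nodes are allowed. On the $B$-ary tree with $H+1$ stages, Theorem 1 applies with $d=2n^{3/H}$ and $\epsilon=n^{-1-2/H}$, and its round bound is $\sqrt n/(2^{11}k)^{H/2}$. For polynomial bandwidth, $k=O(\log n)$ suffices.

These results are consistent with the experiments in [8], which concern particular models at a fixed, moderate precision. They limit how far that experience can extend. They are also bounds on the flow of information. The leaf costs (3.9) contain more data than a processor can broadcast, and we make no claim about the circuit depth of programs with short explicit descriptions.

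Two questions are not settled here. One is how small the power of $\log n$ in the dimension can be made. The other is whether the factor $\log(1/\epsilon)$ in Theorem 3 is needed in full when the number of required digits is a power of $n$.
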